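# Second-Order Influence Functions: A Converse and a Minimax Formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** Debiased machine learning corrects a black-box estimate with an influence function. A second correction, by a U-statistic, can reduce the bias further, but its optimality has been established only for particular functionals. We prove it for every quadratic functional. Over any quadratically convex neighborhood, including black-box error balls and Hölder balls, every estimator is matched by a second-order U-statistic in both worst-case bias and worst-case variance. The constants do not depend on the functional, the dimension or the sample size. This gives a formula for the minimax risk, valid for smooth functionals up to their third-order remainder. The corresponding statement for cubic functionals is false. We also determine when first-order debiasing is optimal, and show that inference at rate $1/n$ at a degenerate point is possible exactly when a second-order influence function exists.

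## 1. Introduction

Many targets of statistical learning, including treatment effects, divergences and measures of variable importance, are smooth functionals of an unknown distribution. The standard procedure fits a pilot distribution with a flexible learner and adds the sample mean of an influence function (Bickel et al., 1993; Chernozhukov et al., 2018). The remaining bias is quadratic in the error of the pilot.

A U-statistic removes this quadratic term when a second-order influence function exists. Often none exists, and a truncated kernel is used instead (Robins et al., 2008; van der Vaart, 2014). This raises the question of whether some other kind of estimator could do better. At first order, general converses are available. Regular estimability forces the existence of an influence function (van der Vaart, 1991), and a modulus of continuity determines the minimax risk of a linear functional on a convex model (Donoho & Liu, 1991; Polyanskiy & Wu, 2019).

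To our knowledge, second-order theory has no such converse. Matching lower bounds are known for particular functionals (Bickel & Ritov, 1988; Birgé & Massart, 1995; Robins et al., 2009), and for the worst functional in a smoothness class (Nemirovski, 2000). The theory of Donoho & Nussbaum (1990) requires the quadratic form to be diagonal in the coordinates that describe the model. Juditsky & Nemirovski (2020) estimate arbitrary quadratic forms, without a general matching lower bound.

In the structure-agnostic model, only the accuracy of the pilot is assumed. There, first-order debiasing is optimal for several functionals and structured families (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024, 2025), but the risk of a general functional is unknown. Escanciano & Terschuur (2026) give obstructions to representing curvature by a square-integrable kernel. Our question is what all estimators can achieve, whether or not such a kernel exists.

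We show that a good truncated kernel can be extracted from any good estimator. The mean of an estimator has a Hessian of bounded Hilbert–Schmidt norm (Bhattacharyya, 1946), but that Hessian varies across the model. We replace it by a single kernel, using a smooth version of Krivine's (1979) proof of Grothendieck's inequality together with Gaussian interpolation.

**Our Contributions.**

1. We prove that second-order U-statistics attain the whole bias–variance frontier of every quadratic functional, up to constants (Thm. 3.1).
2. We give a finite-sample formula for the minimax risk (Thm. 3.2), and a convex program that attains it on finite sample spaces (Sec. 5).
3. We show that this optimality stops at order two (Thm. 3.3).
4. We characterize the optimality of first-order debiasing and the possibility of inference at rate $1/n$ (Sec. 4).

## 2. Background

**Notation.** All $L^2$ spaces are real and separable, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $L_0^2$ for the centered functions in $L^2(P)$. Hilbert–Schmidt operators are identified with their kernels, and $m\otimes u$ is the kernel $m(\omega)u(\omega')$. Let $\mathcal S$ be the space of self-adjoint Hilbert–Schmidt operators on $L_0^2$.

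**Black-Box Model.** The pilot $P$ is fitted on independent data and treated as fixed. We observe $n\ge2$ independent draws $Z_i$ from $P_h:=(1+h)P$, where $h$ is an unknown element of a set $\Theta\subset L_0^2$. Throughout, $\Theta$ is nonempty, convex and symmetric, and $\|h\|_\infty\le1/2$ on $\Theta$. We write $E_h$ and $\mathrm{sd}_h$ for the mean and standard deviation under $P_h^n$.

**Quadratic Convexity.** Let $\nu$ be $\sigma$-finite. Following Donoho et al. (1990), call $\mathcal X\subset L^2(\nu)$ *quadratically convex* if it contains every $u$ satisfying $u^2\le\sum_it_iu_i^2$ for finitely many $u_i\in\mathcal X$ and a probability vector $t$. Such a set is convex and is preserved under multiplication by functions bounded by one.

We call $\Theta$ *quadratically convex with constant $\gamma\ge1$* if, for some such $\mathcal X$ and some linear isometry $J:L_0^2\to L^2(\nu)$,
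$$J\Theta\subset\mathcal X,\qquad J^*\mathcal X\subset\gamma\Theta. \tag{1}$$
There are three main examples.

- *Black-box balls.* For $2\le p\le\infty$, the set
$$\Theta_p(\delta):=\{h\in L_0^2:\|h\|_p\le\delta,\ \|h\|_\infty\le1/2\}$$
has $\gamma=2$. Here $J$ is the inclusion in $L^2(P)$ and $J^*$ is centering.
- *Several nuisances.* For $Z=(Z^1,\dots,Z^k)$, let $\Pi_jh=E[h\mid Z^{\le j}]-E[h\mid Z^{<j}]$, which measures the error in the $j$th conditional law. The constraints $\|\Pi_jh\|\le\delta_j$ and $\|\Pi_jh\|_\infty\le M_j$, with $\sum_jM_j\le1/2$, give $\gamma=2$. Take $Jh=(\Pi_jh)_j$.
- *Smoothness classes.* Hyperrectangles and ellipsoids in an orthonormal basis have $\gamma=1$, provided they obey the supremum bound. This includes small Hölder balls, in the wavelet norm, around the uniform law on a torus.

**Second-Order Expansion.** Fix a functional $\psi$, a function $\varphi\in L_0^2$ and a bounded self-adjoint operator $A$ on $L_0^2$. Set
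$$q(h):=\psi(P)+\langle\varphi,h\rangle+\tfrac12\langle h,Ah\rangle,\qquad r(\Theta):=\sup_{h\in\Theta}|\psi(P_h)-q(h)|.$$
We think of $\varphi$ as the influence function and $A$ as the Hessian. The functional is *quadratic* if $\psi(P_h)=q(h)$ identically. It has a *second-order influence function* if $A\in\mathcal S$.

**Second-Order Estimators.** For $b\in L_0^2$ and $B\in\mathcal S$, define
$$T_{b,B}:=\psi(P)+\frac1n\sum_ib(Z_i)+\frac1{2n(n-1)}\sum_{i\ne j}B(Z_i,Z_j).$$
The usual one-step estimator is $T_{\varphi,0}$. Let
$$\mathsf{bias}(b,B):=\sup_{h\in\Theta}\big|\langle\varphi-b,h\rangle+\tfrac12\langle h,(A-B)h\rangle\big|,$$
$$\mathsf{dev}_n(b,B):=\sup_{h\in\Theta}\frac{\|b+Bh\|}{\sqrt n}+\frac{\|B\|_{\rm HS}}n.$$
By symmetry of $\Theta$, each supremum also bounds its two summands separately. Hoeffding's decomposition and $1+h\le3/2$ give, for $h\in\Theta$,
$$|E_hT_{b,B}-q(h)|\le\mathsf{bias}(b,B),\qquad \mathrm{sd}_h(T_{b,B})\le\tfrac32\,\mathsf{dev}_n(b,B). \tag{2}$$

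## 3. Optimality of Second-Order Corrections

In this section, $\Theta$ is quadratically convex with constant $\gamma$, and $r=r(\Theta)<\infty$. We assume no relation between $A$ and $\Theta$. In particular, $A$ may be indefinite or noncompact.

**Theorem 3.1 (Reduction to U-statistics).** *Let $\varepsilon,s>0$. Suppose that an estimator $T$ satisfies*
$$|E_hT-\psi(P_h)|\le\varepsilon,\qquad \mathrm{sd}_h(T)\le s\qquad\text{for all }h\in\Theta.$$
*Then there are $b\in L_0^2$ and $B\in\mathcal S$ such that*
$$\mathsf{bias}(b,B)\le700\gamma^2(\varepsilon+r),\qquad \mathsf{dev}_n(b,B)\le50\gamma s.$$

For a quadratic functional, (2) shows that $T_{b,B}$ matches $T$ in bias and variance simultaneously, up to constants. Some geometric assumption is to be expected: in white noise, quadratic estimators can be suboptimal on convex sets that are not quadratically convex (Cai & Low, 2005).

Let $\mathfrak R_n$ be the minimax root mean squared error for $\psi(P_h)$ over $\Theta$. Let $\mathfrak Q_n$ be the infimum of those $\varepsilon$ for which some estimator is within $\varepsilon$ of $\psi(P_h)$ with probability at least $3/4$, for every $h\in\Theta$. Define
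$$\kappa_n:=\inf_{b\in L_0^2,\ B\in\mathcal S}\{\mathsf{bias}(b,B)+\mathsf{dev}_n(b,B)\}. \tag{3}$$

**Theorem 3.2 (Minimax formula).** *For a universal constant $c>0$,*
$$c\gamma^{-2}\kappa_n-r\ \le\ \mathfrak Q_n\ \le\ 2\mathfrak R_n\ \le\ 3\kappa_n+2r.$$
*In particular, $\mathfrak R_n\asymp\kappa_n$ for every quadratic functional, with constants depending only on $\gamma$.*

Both theorems are proved in Appx. B. For quadratic functionals, the formula extends to any model between $\Theta$ and $\Lambda\Theta$, $\Lambda\ge1$, because the bounds in (2) grow by a factor $O(\Lambda^2)$. Thus it also covers all densities in a Hölder ball of any fixed radius.

The formula reduces minimax lower bounds to linear algebra. Take any $m_j,u_j\in\Theta$, $j\le k$, and put $D=k^{-1}\sum_jm_j\otimes u_j$. Polarization gives $|\langle m_j,(A-B)u_j\rangle|\le4\,\mathsf{bias}(b,B)$. By Cauchy–Schwarz,
$$\kappa_n\ge\frac{\big|k^{-1}\sum_j\langle m_j,Au_j\rangle\big|}{\max\{4,\ n\|D\|_{\rm HS}\}}. \tag{4}$$
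No distance between mixtures has to be computed.

One might expect U-statistics of order $m$ to be optimal for all polynomial functionals of degree $m$. With the pilot held fixed, this fails at degree three, even if a much larger order is allowed.

**Theorem 3.3 (Failure at order three).** *Let $P$ be uniform on $\{-1,1\}^{\mathbb N}$, with coordinate functions $z_j$. Let $\Theta=\Theta_\infty(1/2)$ and*
$$\psi(P_h)=\sum_{j\ge1}\frac{\langle h,z_j\rangle^3}{\log(j+2)}.$$
*Then $\mathfrak R_n\le C\sqrt{\log n/n}$. Every U-statistic of order $m\le n$, whose kernel may depend on $n$, has worst-case root mean squared error at least $1/(24\log(n^m+2))$.*

The proof is in Appx. C.

## 4. Consequences for Debiased Inference

We now fix $P$ and $\psi$ and let the neighborhood vary with $n$. Proofs are in Appx. D.

### 4.1. Optimality of the One-Step Estimator

Say that $A$ *detects oscillations* if $\langle g_k,Ag_k\rangle\not\to0$ for some uniformly bounded sequence $g_k$ that converges weakly to zero in $L_0^2$.

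**Corollary 4.1 (First-order dichotomy).** *Let $\Theta_n=\Theta_p(\delta_n)$ with $2<p\le\infty$ and $n^{-1/4}\ll\delta_n\ll1$. Suppose $A\ne0$ and $r(\Theta_n)=o(\delta_n^2)$. The one-step estimator has worst-case root mean squared error of order $\delta_n^2$, and:*

1. *if $A$ detects oscillations, then $\mathfrak R_n\asymp\delta_n^2$;*
2. *otherwise, $\mathfrak R_n=o(\delta_n^2)$.*

*For $p=2$, the first conclusion is unchanged and the second holds when $A$ is compact.*

The first case abstracts the mechanism behind the lower bounds of Balakrishnan et al. (2023). In the second case, (3) quantifies the improvement.

**Corollary 4.2 (Required pilot accuracy).** *Let $\psi$ be quadratic with $\varphi\ne0$ and $A=\sum_j\lambda_je_j\otimes e_j$. Suppose the $e_j$ are orthonormal and uniformly bounded, and $|\lambda_j|\asymp j^{-\alpha}$ with $0<\alpha<1/2$. On $\Theta_2(\delta)$, with $n^{-1/2}\le\delta\le1/2$,*
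$$\mathfrak R_n\asymp n^{-1/2}+\delta^2(n\delta^2)^{-2\alpha}.$$

Root-$n$ estimation is therefore possible exactly when $\delta\lesssim n^{-(1-4\alpha)/(4-8\alpha)}$. This approaches the familiar $n^{-1/4}$ requirement as $\alpha\to0$ and is vacuous for $\alpha\ge1/4$.

The eigenvalues alone do not determine the risk. Suppose instead that the $e_j$ have disjoint supports of probability $2^{-j}$. Then $\langle h,e_j\rangle^2\le2^{-j}$, and keeping $\lceil\log_2n\rceil$ terms of $A$ gives $\kappa_n\lesssim n^{-1/2}$ for every $\alpha$.

### 4.2. Inference at Degenerate Points

The influence function of a nonnegative functional vanishes where the functional is zero. The relevant scale at such a point is $1/n$.

**Theorem 4.3 (Converse at rate $1/n$).** *Suppose $\varphi=0$ and $r(\Theta_n)=o(1/n)$. Suppose also that, for each bounded $g\in L_0^2$, we have $g/\sqrt n\in\Theta_n$ for all large $n$. The following are equivalent.*

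1. *A second-order influence function exists, that is, $A\in\mathcal S$.*
2. *Some estimators $T_n$ have bias $O(1/n)$ uniformly on $\Theta_n$ and $\mathrm{sd}_0(T_n)=O(1/n)$.*
3. *Some confidence intervals have coverage at least $0.9$ on $\Theta_n$ and length $O_P(1/n)$ under $P$.*

If the remainder is $O(\|h\|_\infty^3)$, the conditions on $\Theta_n$ hold for $\Theta_\infty(\delta_n)$ with $n^{-1/2}\ll\delta_n\ll n^{-1/3}$. The next result plays the role of the convolution theorem at this scale.

**Proposition 4.4 (Efficiency bound).** *Suppose that, for every bounded $g\in L_0^2$,*
$$\psi(P_{tg})=\psi(P)+\tfrac{t^2}2\langle g,Ag\rangle+o(t^2),$$
*and that the bias of $T_n$ at $g/\sqrt n$ is $o(1/n)$. If $\mathrm{sd}_0(T_n)=O(1/n)$, then $A\in\mathcal S$ and, for every convex $\ell:\mathbb R\to[0,\infty)$,*
$$\liminf_nE_0\,\ell\big(n\{T_n-\psi(P)\}\big)\ge E\,\ell(W),\qquad W:=\tfrac12\sum_j\lambda_j(N_j^2-1).$$
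*Here the $\lambda_j$ are the eigenvalues of $A$ and the $N_j$ are independent standard normal variables.*

The variable $W$ is the weak limit of $n\{T_{0,A}-\psi(P)\}$ under $P$ (van der Vaart, 1998, Sec. 12.3).

## 5. Finite-Sample Estimation

On a sample space with $k$ points, a nearly optimal kernel can be found by convex optimization. Take $\Theta=\Theta_2(\delta)$ and $\mathcal X=\{u:\|u\|\le\delta,\ \|u\|_\infty\le1/2\}$. Extend operators on $L_0^2$ by zero on constants.

**Semidefinite relaxation.** For a self-adjoint operator $C$, let
$$N(C):=\sup\Big\{\sum_i\langle m_i,Cu_i\rangle:\ \big(\textstyle\sum_im_i^2\big)^{1/2}\in\mathcal X,\ \big(\textstyle\sum_iu_i^2\big)^{1/2}\in\mathcal X\Big\}.$$
This is a semidefinite program in a $2k\times2k$ Gram matrix, with linear constraints on its diagonal. Lem. A.2, (1) and polarization give
$$\sup_\Theta|\langle h,Ch\rangle|\le N(C)\le40\sup_\Theta|\langle h,Ch\rangle|.$$

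**Choice of kernel.** Minimize over $(b,B)$ the objective
$$\sup_{h\in\Theta}\langle\varphi-b,h\rangle+N(A-B)+\frac{\|b\|+N(B^2)^{1/2}}{\sqrt n}+\frac{\|B\|_{\rm HS}}n.$$
It is convex, because $N(B^2)^{1/2}=\sup(\sum_i\|Bu_i\|^2)^{1/2}$. It lies between $\mathsf{bias}+\mathsf{dev}_n$ and $81$ times that quantity. For every quadratic functional, the resulting $T_{b,B}$ is therefore minimax up to a universal constant.

## 6. Examples

**Variable importance.** Let $Z=(X,V,Y)$ with $Y\in\{0,1\}$, and let $\psi=E\{E[Y\mid X,V]-E[Y\mid V]\}^2$ (Williamson et al., 2023). Suppose that, under $P$, $E[Y\mid X,V]=\mu(V)$ is bounded away from zero and one. Put $a_h=E[(Y-\mu)h\mid X,V]$. Expanding the two conditional means gives
$$\psi(P_h)=\|a_h-E[a_h\mid V]\|^2+O(\|h\|_\infty^3).$$
Every $a\in L^2(P_{X,V})$ equals $a_h$ for $h=(Y-\mu)a/\{\mu(1-\mu)\}$. Hence $A$ is noncompact whenever $\{a:E[a\mid V]=0\}$ is infinite-dimensional. Thm. 4.3 then rules out uniformly valid intervals of length $O_P(1/n)$, by any method.

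**Counterfactual Sinkhorn divergence.** Agarwal & Luedtke (2026, Thms. 3.2 and 4.1) show that this functional has a second-order influence function when the two counterfactual laws agree. Under their nuisance conditions, $n$ times their estimator converges to the corresponding $W$. Prop. 4.4 shows that no estimator satisfying its bias and variance conditions improves on this limit law, for any nonnegative convex loss.

## 7. Conclusion

For quadratic functionals on quadratically convex models, choosing the best estimator amounts, up to constants, to choosing the best truncated influence functions. For other smooth functionals, our formula is sharp when the third-order remainder is small relative to $\kappa_n$. Thm. 3.3 shows that raising the order of the U-statistic cannot remove this restriction in general. Our estimators use knowledge of $\Theta$, and we have not optimized the constants. Adaptation to an unknown pilot accuracy is left open.

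# Appendix

## A. Rounding and Splitting

We use the following standard consequence of the minimax theorem and the finite intersection property.

**Lemma A.1 (Fan, 1953).** *Consider a family of real, lower semicontinuous, convex functions on a compact convex subset of a Hausdorff topological vector space. If every finite convex combination of them has minimum at most $a$, then there is a point at which all of them are at most $a$.*

The next construction follows Krivine (1979), with a sine in place of the sign. The smoothness of the sine yields part (c), which is the link to estimation.

**Lemma A.2 (Smooth rounding).** *Let $m_i,u_i\in L^2(\nu)$ for $i\le k$. Put $\bar m=(\sum_im_i^2)^{1/2}$, $\bar u=(\sum_iu_i^2)^{1/2}$ and $D=\sum_im_i\otimes u_i$. There are centered random elements $U,V$ of $L^2(\nu)$ with the following properties.*

*(a) $|U|\le\bar m$ and $|V|\le\bar u$ almost surely.*

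*(b) $E\langle U,CV\rangle=e^{-\pi/2}\sum_i\langle m_i,Cu_i\rangle$ for every bounded operator $C$.*

*(c) Let $f$ be $C^2$ on a neighborhood of $\mathcal W=\{w:|w|\le\bar m+\bar u\}$. Suppose that $f$ and $\nabla f$ are bounded on $\mathcal W$, and that $\|\nabla^2f\|_{\rm HS}\le H$ there. If $V'$ is a copy of $V$ independent of $U$, then*
$$|Ef(U+V)-Ef(U+V')|\le H\|D\|_{\rm HS}.$$

*Proof.* **Step 1: Construction.** Define unit vectors $x(\omega)=(m_i(\omega))_i/\bar m(\omega)$ and $y(\omega)=(u_i(\omega))_i/\bar u(\omega)$ in $\mathbb R^k$. Use a fixed unit vector where a denominator vanishes. Then
$$D(\omega,\omega')=\bar m(\omega)\bar u(\omega')\,x(\omega)^\top y(\omega').$$
Write $\operatorname{arsinh}t=\sum_lc_lt^l$ on $[-1,1]$. We have $\sum_l|c_l|=\arcsin1=\pi/2$. Put $\eta_N=\sum_{l>N}|c_l|$ and
$$\alpha_N=\big(|c_l|^{1/2}x^{\otimes l}\big)_{l\le N},\qquad \beta_N=\big(\operatorname{sign}(c_l)|c_l|^{1/2}y^{\otimes l}\big)_{l\le N}.$$
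These finite-dimensional vectors have squared length $\pi/2-\eta_N$, and
$$\big|\alpha_N(\omega)^\top\beta_N(\omega')-\operatorname{arsinh}\big(x(\omega)^\top y(\omega')\big)\big|\le\eta_N. \tag{5}$$
Define $U_N(g)=\bar m\sin(\alpha_N^\top g)$ and $V_N(g)=\bar u\sin(\beta_N^\top g)$. Evaluate them at the initial coordinates of one infinite standard Gaussian sequence $G$. For $N'>N$,
$$E\|U_{N'}(G)-U_N(G)\|^2\le\eta_N\|\bar m\|^2,$$
and similarly for $V_N$. Let $U,V$ be the mean-square limits. They are centered and satisfy (a).

**Step 2: Covariance.** Centered jointly normal variables $\xi,\xi'$ with common variance $v$ and covariance $\rho$ satisfy $E\sin\xi\sin\xi'=e^{-v}\sinh\rho$. By (5), it follows that $E[U\otimes V]=e^{-\pi/2}D$. This proves (b) for finite-rank $C$. Every bounded $C$ is a strong limit of uniformly bounded finite-rank operators, so dominated convergence gives the general case.

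**Step 3: Interpolation.** The function $\Phi(g,g')=f(U_N(g)+V_N(g'))$ is $C^2$ with bounded derivatives. Let $G'$ be an independent copy of $G$, and put $G_t=tG+\sqrt{1-t^2}\,G'$. Gaussian integration by parts gives
$$E\Phi(G,G)-E\Phi(G,G')=\int_0^1E\sum_j\partial_{g_j}\partial_{g'_j}\Phi(G,G_t)\,dt.$$
The argument of $f$ has no mixed derivative in $(g,g')$. The sum therefore equals $\langle\nabla^2f,\widetilde D\rangle_{\rm HS}$, where
$$\widetilde D(\omega,\omega')=\bar m(\omega)\bar u(\omega')\cos\big(\alpha_N(\omega)^\top g\big)\cos\big(\beta_N(\omega')^\top g'\big)\,\alpha_N(\omega)^\top\beta_N(\omega').$$
By (5) and $|\operatorname{arsinh}t|\le|t|$, we have $|\widetilde D|\le|D|+\eta_N\,\bar m\otimes\bar u$ pointwise. The integral is thus at most $H(\|D\|_{\rm HS}+\eta_N\|\bar m\|\|\bar u\|)$ in absolute value. Letting $N\to\infty$ proves (c). ∎

The last lemma is a change-of-density argument in the style of Maurey (1974).

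**Lemma A.3 (Simultaneous splitting).** *Let $\mathcal X$ be quadratically convex, let $\mathcal F\subset L^2(\nu)$, and let $\varepsilon,H>0$. Suppose that*
$$\big\langle\big(\textstyle\sum_it_if_i^2\big)^{1/2},|v|\big\rangle\le\varepsilon+H\|v\| \tag{6}$$
*for all $v\in\mathcal X$, all finite lists $f_i\in\mathcal F$ and all probability vectors $t$. Then there is a measurable $\chi$ with values in $[0,1]$ such that*
$$\|\chi f\|\le2H,\qquad \langle(1-\chi)|f|,|u|\rangle\le3\varepsilon\qquad\text{for all }f\in\mathcal F,\ u\in\mathcal X.$$

*Proof.* On the weak-* compact set $\{0\le\chi\le1\}\subset L^\infty(\nu)$, consider the convex lower semicontinuous functions
$$\Gamma_{f,u}(\chi)=\|\chi f\|^2/H^2+\langle(1-\chi)|f|,|u|\rangle/\varepsilon.$$
By Lem. A.1, it suffices to show that each convex combination $\sum_it_i\Gamma_{f_i,u_i}$ has minimum at most $3$. By Cauchy–Schwarz, the combination is at most $\Gamma_{\bar f,\bar u}$, where $\bar f=(\sum_it_if_i^2)^{1/2}$ and $\bar u=(\sum_it_iu_i^2)^{1/2}\in\mathcal X$.

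Take $\theta=\varepsilon/H^2$, $\chi=\mathbf 1\{\theta\bar f\le\bar u\}$ and $v=\min(\theta\bar f,\bar u)\in\mathcal X$. With $\Gamma=\Gamma_{\bar f,\bar u}(\chi)$,
$$\langle\bar f,v\rangle=\varepsilon\Gamma,\qquad \|v\|^2\le\theta\langle\bar f,v\rangle=\varepsilon^2\Gamma/H^2.$$
Now (6) gives $\Gamma\le1+\sqrt\Gamma$, so $\Gamma\le3$. ∎

## B. Optimality of Second-Order Corrections

### B.1. From smooth approximations to quadratic ones

**Proposition B.1 (Quadratic approximation).** *Let $\Theta$ be quadratically convex with constant $\gamma$, and let $\varepsilon,H_1,H_2>0$. Suppose that $F$ is $C^2$ on a neighborhood of $\Theta$ in $L_0^2$ and that, on $\Theta$,*
$$|F-q|\le\varepsilon,\qquad\|\nabla F\|\le H_1,\qquad\|\nabla^2F\|_{\rm HS}\le H_2.$$
*Then there are $b\in L_0^2$ and $B\in\mathcal S$ with*
$$\mathsf{bias}(b,B)\le700\gamma^2\varepsilon,\qquad\sup_\Theta\|b+Bh\|\le22\gamma H_1,\qquad\|B\|_{\rm HS}\le5H_2.$$

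*Proof.* Put $\tau=1/(2\gamma)$, $\tilde\varphi=J\varphi$ and $\tilde A=JAJ^*$. Define $f(w)=F(\tau J^*w)$ and
$$\tilde q(w)=q(\tau J^*w)=\psi(P)+\tau\langle\tilde\varphi,w\rangle+\tfrac{\tau^2}2\langle w,\tilde Aw\rangle.$$
By (1), on $2\mathcal X$ we have $|f-\tilde q|\le\varepsilon$, $\|\nabla f\|\le\tau H_1$ and $\|\nabla^2f\|_{\rm HS}\le\tau^2H_2$.

**Step 1: Find a Hilbert–Schmidt kernel.** Take $m_i,u_i\in\mathcal X$ and a probability vector $t$. Apply Lem. A.2 to $\sqrt{t_i}\,m_i$ and $\sqrt{t_i}\,u_i$, so that $D=\sum_it_im_i\otimes u_i$. Quadratic convexity gives $\bar m,\bar u\in\mathcal X$ and $\mathcal W\subset2\mathcal X$. Since $U$ and $V'$ are independent and centered, part (b) gives
$$E\tilde q(U+V)-E\tilde q(U+V')=\tau^2e^{-\pi/2}\sum_it_i\langle m_i,\tilde Au_i\rangle.$$
By part (c), the left side is at most $2\varepsilon+\tau^2H_2\|D\|_{\rm HS}$. As $e^{\pi/2}<5$,
$$\sum_it_i\langle m_i,\tilde Au_i\rangle-5H_2\|D\|_{\rm HS}\le40\gamma^2\varepsilon.$$
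The left side here is the minimum of $\sum_it_i\langle m_i,(\tilde A-B_0)u_i\rangle$ over the weakly compact ball $\|B_0\|_{\rm HS}\le5H_2$. Lem. A.1 and the symmetry of $\mathcal X$ yield a single $B_0$ in that ball with
$$|\langle m,(\tilde A-B_0)u\rangle|\le40\gamma^2\varepsilon\qquad\text{for all }m,u\in\mathcal X. \tag{7}$$
Replacing $B_0$ by $(B_0+B_0^*)/2$ preserves both bounds, so we take it self-adjoint.

**Step 2: Control the first-order variance.** For $m,u\in\mathcal X$, the gradient bound on $f$ gives
$$|\tilde q(m+u)-\tilde q(m-u)|\le2\varepsilon+2\tau H_1\|u\|.$$
The difference equals $2\tau\langle\tilde\varphi,u\rangle+2\tau^2\langle m,\tilde Au\rangle$. Using both $m$ and $-m$, and then (7), we obtain
$$|\langle\tilde\varphi,u\rangle|\le2\gamma\varepsilon+H_1\|u\|,\qquad|\langle m,B_0u\rangle|\le44\gamma^2\varepsilon+2\gamma H_1\|u\|. \tag{8}$$
The first bound, with $u=\operatorname{sign}(\tilde\varphi)|v|$, verifies (6) for $\mathcal F=\{\tilde\varphi\}$. Lem. A.3 gives $\chi_1$ with
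$$\|\chi_1\tilde\varphi\|\le2H_1,\qquad|\langle(1-\chi_1)\tilde\varphi,u\rangle|\le6\gamma\varepsilon\qquad(u\in\mathcal X). \tag{9}$$

Next we verify (6) for $\mathcal F=B_0\mathcal X$. Let $g=(\sum_it_i(B_0m_i)^2)^{1/2}$ with $m_i\in\mathcal X$, and let $v\in\mathcal X$. Set $u_i=\sqrt{t_i}\,|v|\,(B_0m_i)/g$, with value zero where $g=0$. Apply Lem. A.2 to $\sqrt{t_i}\,m_i$ and $u_i$. Then $U\in\mathcal X$ and $|V|\le|v|$, so (8) gives
$$\langle g,|v|\rangle=\sum_i\langle\sqrt{t_i}\,m_i,B_0u_i\rangle=e^{\pi/2}E\langle U,B_0V\rangle\le220\gamma^2\varepsilon+10\gamma H_1\|v\|.$$
Lem. A.3 now gives $\chi$ with
$$\|\chi B_0m\|\le20\gamma H_1,\qquad|\langle(1-\chi)u,B_0m\rangle|\le660\gamma^2\varepsilon\qquad(m,u\in\mathcal X). \tag{10}$$

**Step 3: Assemble the approximation.** Let $b=J^*(\chi_1\tilde\varphi)$ and $B=J^*\chi B_0\chi J$, where $\chi$ acts by multiplication. Then $B\in\mathcal S$ and $\|B\|_{\rm HS}\le5H_2$. For $h\in\Theta$, both $u=Jh$ and $\chi u$ lie in $\mathcal X$. Hence (9) and (10) give $\|b+Bh\|\le22\gamma H_1$. Moreover,
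$$\langle h,(A-B)h\rangle=\langle u,(\tilde A-B_0)u\rangle+\langle(1-\chi)u,B_0u\rangle+\langle(1-\chi)u,B_0\chi u\rangle.$$
By (7) and (10), this is at most $1360\gamma^2\varepsilon$ in absolute value. Together with (9), we get $\mathsf{bias}(b,B)\le6\gamma\varepsilon+680\gamma^2\varepsilon\le700\gamma^2\varepsilon$. ∎

### B.2. From estimators to smooth approximations

The following are the Cramér–Rao and Bhattacharyya inequalities in our parametrization.

**Lemma B.2 (Information inequalities).** *For $T\in L^2(P^n)$, the map $F(h)=\langle T,(1+h)^{\otimes n}\rangle$ is a continuous polynomial on $L_0^2$. If $\|h\|_\infty\le1/2$, then*
$$\|\nabla F(h)\|\le\sqrt{2n}\,\mathrm{sd}_h(T),\qquad\|\nabla^2F(h)\|_{\rm HS}\le3n\,\mathrm{sd}_h(T).$$

*Proof.* The first claim follows from the boundedness of the tensor product. For $g\in L_0^2$,
$$\langle\nabla F(h),g\rangle=E_h\Big[T\sum_i\frac{g(Z_i)}{1+h(Z_i)}\Big].$$
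The sum is centered under $P_h^n$, with variance at most $2n\|g\|^2$. For finite-rank $D\in\mathcal S$,
$$\operatorname{tr}\big(\nabla^2F(h)D\big)=E_h\Big[T\sum_{i\ne j}\frac{D(Z_i,Z_j)}{(1+h(Z_i))(1+h(Z_j))}\Big].$$
The kernel in this sum is $P_h$-degenerate, with second moment at most $4\|D\|_{\rm HS}^2$. The sum is therefore centered, with variance at most $8n^2\|D\|_{\rm HS}^2$. Apply Cauchy–Schwarz and take suprema over unit $g$ and $D$. ∎

*Proof of Thm. 3.1.* Since $0\in\Theta$, we have $T\in L^2(P^n)$. By Lem. B.2, Prop. B.1 applies to $F(h)=E_hT$, with error $\varepsilon+r$, $H_1=\sqrt{2n}\,s$ and $H_2=3ns$. It gives the stated bias bound and $\mathsf{dev}_n\le22\sqrt2\,\gamma s+15s\le50\gamma s$. ∎

*Proof of Thm. 3.2.* The bounds (2) give $\mathfrak R_n\le\frac32\kappa_n+r$, and Markov's inequality gives $\mathfrak Q_n\le2\mathfrak R_n$.

For the lower bound, take $\varepsilon>\mathfrak Q_n+r$. Some $T$ satisfies $P_h^n(|T-q(h)|\le\varepsilon)\ge3/4$ on $\Theta$. By rescaling $T$ and $q$, we may assume $\varepsilon=1$. As $T$ need not have moments, we replace its mean by a smooth location parameter. Define
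$$G(h,\theta)=\big\langle\tanh(T-\theta),(1+h)^{\otimes n}\big\rangle,$$
which is smooth on $L_0^2\times\mathbb R$. Since $\frac34\tanh1>\frac14$, every $h\in\Theta$ satisfies
$$G(h,q(h)-2)>0>G(h,q(h)+2),\qquad G_\theta(h,\cdot)<0\ \text{ on }[q(h)-2,q(h)+2].$$
These conditions define an open subset of $L_0^2$. On it, $G(h,\cdot)$ has a unique root $F(h)$ in the displayed interval, and $F$ is smooth by the implicit function theorem.

For $h\in\Theta$ and $\theta=F(h)$, we have $|G_\theta|\ge\frac34\operatorname{sech}^2(3)$ and $|G_{\theta\theta}|\le1$. Lem. B.2, applied to $\tanh(T-\theta)$ and its derivative in $\theta$, gives
$$\|\nabla G\|\le\sqrt{2n},\qquad\|\nabla G_\theta\|\le\sqrt{2n},\qquad\|\nabla^2G\|_{\rm HS}\le3n,$$
where $\nabla$ acts on $h$. Implicit differentiation yields $\nabla F=-\nabla G/G_\theta$ and
$$-G_\theta\nabla^2F=\nabla^2G+\nabla G_\theta\otimes\nabla F+\nabla F\otimes\nabla G_\theta+G_{\theta\theta}\,\nabla F\otimes\nabla F.$$
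Thus $|F-q|\le2$, $\|\nabla F\|\le C\sqrt n$ and $\|\nabla^2F\|_{\rm HS}\le Cn$ on $\Theta$, with $C$ universal. Prop. B.1 gives $\kappa_n\le C'\gamma^2$. Undo the rescaling and let $\varepsilon\downarrow\mathfrak Q_n+r$. ∎

## C. Failure at Order Three

*Proof of Thm. 3.3.* **Step 1: Upper bound.** The coordinate means $\theta_j=\langle h,z_j\rangle$ satisfy $\sum_j\theta_j^2\le1/4$. Put $\tau_j=\sqrt{4\log(2jn)/n}$, and let $\hat\theta_j$ be the $j$th sample mean, soft-thresholded at $\tau_j$. Only finitely many $\hat\theta_j$ are nonzero.

By Hoeffding's inequality, with probability at least $1-n^{-2}$ every sample mean is within $\tau_j$ of $\theta_j$. On this event $|\hat\theta_j|\le|\theta_j|$ and $|\hat\theta_j-\theta_j|\le2\tau_j$, so $|\hat\theta_j^3-\theta_j^3|\le6\tau_j\theta_j^2$. The plug-in estimator then has error at most
$$\tfrac32\sup_j\frac{\tau_j}{\log(j+2)}\le C\sqrt{\log n/n}.$$
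After clipping the estimator to $[-1,1]$, the complementary event contributes at most $4n^{-2}$ to the mean squared error.

**Step 2: Lower bound.** We use a low-degree likelihood calculation (see Kunisky et al., 2019). Let $T$ be a U-statistic of order $m$ with worst-case root mean squared error $R<\infty$. Put $N=n^m$ and
$$L=\frac1N\sum_{j\le N}\prod_{i\le n}\big(1+z_j(Z_i)/2\big).$$
Under $P^n$, the products $\prod_{i\in S}z_j(Z_i)$ with $S\ne\emptyset$ are orthonormal, and $T$ is orthogonal to those with $|S|>m$. Hence
$$|E_0[TL]-E_0T|\le\mathrm{sd}_0(T)\Big\{\frac1N\sum_{l=1}^m\binom nl4^{-l}\Big\}^{1/2}\le R.$$
On the other hand, $|E_0T|\le R$ and
$$E_0[TL]=\frac1N\sum_{j\le N}E_{z_j/2}T\ge\frac1{8\log(N+2)}-R.$$
Combining the three inequalities gives the claim. ∎

## D. Consequences for Debiased Inference

*Proof of Cor. 4.1.* The one-step estimator has standard deviation $O(n^{-1/2})$ and bias $-\frac12\langle h,Ah\rangle+o(\delta_n^2)$. Since $A\ne0$, some bounded $g\in L_0^2$ has $\langle g,Ag\rangle\ne0$. Its worst-case error is therefore of order $\delta_n^2$.

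Suppose $A$ detects oscillations along $g_k$, scaled so that $\|g_k\|_\infty\le1$. For any $b\in L_0^2$ and $B\in\mathcal S$, both $\langle\varphi-b,g_k\rangle$ and $\langle g_k,Bg_k\rangle$ tend to zero. Taking $h=\delta_ng_k$ gives
$$\kappa_n\ge\tfrac12\delta_n^2\limsup_k|\langle g_k,Ag_k\rangle|,$$
and Thm. 3.2 proves the first conclusion. This argument also covers $p=2$.

Suppose $A$ does not detect oscillations. Expanding around a weak limit shows that $g\mapsto\langle g,Ag\rangle$ is weakly sequentially continuous on uniformly bounded sets. The same holds on the centered unit ball of $L^p$ for $2<p<\infty$. Indeed, truncating at level $t$ and recentering moves each element by at most $t^{1-p/2}$ in $L^2$, and moves subsequential weak limits by no more.

Let $Q_k$ be conditional expectations onto finite partitions, with $Q_k\to I$ strongly, and put $B_k=Q_kAQ_k$. We claim that
$$\eta_k:=\sup_{g\in L_0^2,\ \|g\|_p\le1}|\langle g,(A-B_k)g\rangle|\to0.$$
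To see this, take any $g_k$ in that ball. Along a subsequence where $g_k$ converges weakly, $Q_kg_k$ stays in the ball and has the same weak limit. The two quadratic forms then converge to the same value, which proves the claim. For $p=2$ and compact $A$, the claim follows from convergence of $B_k$ in operator norm.

Choosing $(b,B)=(\varphi,B_k)$ gives $\kappa_n\le\eta_k\delta_n^2+C_k/\sqrt n$. Divide by $\delta_n^2$, let $n\to\infty$ and then let $k\to\infty$. Thm. 3.2 gives the second conclusion. ∎

*Proof of Cor. 4.2.* Let $k=\lceil n^2\delta^4\rceil$. Taking $b=\varphi$ and $B=\sum_{j\le k}\lambda_je_j\otimes e_j$ gives
$$\kappa_n\lesssim\delta^2k^{-\alpha}+n^{-1/2}+k^{1/2-\alpha}/n\asymp n^{-1/2}+\delta^2k^{-\alpha}.$$
For the lower bound, apply (4) with $m_j=\delta e_j/\sup_i\|e_i\|_\infty$ and $u_j=\operatorname{sign}(\lambda_j)m_j$. Then $\|D\|_{\rm HS}\le\delta^2/\sqrt k\le1/n$, so $\kappa_n\gtrsim\delta^2k^{-\alpha}$.

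Finally, fix $g\in L_0^2$ with $\|g\|_\infty\le1/2$ and $\langle\varphi,g\rangle>0$. Since $g/\sqrt n\in\Theta$, we have $\langle\varphi,g\rangle/\sqrt n\le\mathsf{bias}(b,B)+\|b\|/\sqrt n$ for every $(b,B)$. Hence $\kappa_n\gtrsim n^{-1/2}$. Apply Thm. 3.2. ∎

*Proof of Thm. 4.3.* **Step 1: Sufficiency.** If $A\in\mathcal S$, then $T_{0,A}$ has bias at most $r(\Theta_n)$ and
$$\mathrm{sd}_h(T_{0,A})\le\tfrac32\big(\|Ah\|/\sqrt n+\|A\|_{\rm HS}/n\big).$$
This proves statement 2. The statistic $\hat a=n^{-1}\sum_iA(Z_i,\cdot)$ satisfies $E_h\|\hat a-Ah\|^2\le3\|A\|_{\rm HS}^2/(2n)$. By Chebyshev's inequality, for a large universal $C$ the interval
$$T_{0,A}\pm\big\{C\|\hat a\|/\sqrt n+C\|A\|_{\rm HS}/n+r(\Theta_n)\big\}$$
has coverage at least $0.9$. Its length is $O_P(1/n)$ under $P$, which proves statement 3.

**Step 2: Necessity.** We use the random-sign mixture of Ingster & Suslina (2003). Suppose $A\notin\mathcal S$ and fix $\Lambda>0$. The compressions of $A$ to finite-dimensional spaces of bounded centered functions have unbounded Hilbert–Schmidt norms. Diagonalize a suitable compression and keep the eigenvalues of one sign. After changing the sign of $\psi$ if necessary, we obtain bounded orthonormal $e_1,\dots,e_k$ with $\langle e_i,Ae_j\rangle=\lambda_j\mathbf 1\{i=j\}$, $\lambda_j>0$ and $|\lambda|_2>\Lambda$.

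For $\sigma\in\{-1,1\}^k$, let $h_\sigma=n^{-1/2}\sum_j\sigma_j(\lambda_j/|\lambda|_2)^{1/2}e_j$. These functions lie in $\Theta_n$ for large $n$, and
$$n\{\psi(P_{h_\sigma})-\psi(P)\}\to|\lambda|_2/2.$$
Let $L$ be the density, with respect to $P^n$, of the uniform mixture of the $P_{h_\sigma}^n$. Then
$$E_0L^2=E_{\sigma,\sigma'}(1+\langle h_\sigma,h_{\sigma'}\rangle)^n\le\prod_j\cosh(\lambda_j/|\lambda|_2)\le e^{1/2}.$$
Thus $\mathrm{sd}_0(L)<0.81$, and the mixture is within $0.41$ of $P^n$ in total variation.

Let $T_n$ have worst-case bias $\varepsilon_n$. Comparing its two means by Cauchy–Schwarz gives $\Lambda/2\le\liminf_nn\{2\varepsilon_n+\mathrm{sd}_0(T_n)\}$. As $\Lambda$ is arbitrary, statement 2 fails.

For large $n$, a valid interval meets $[\psi(P)+\Lambda/(3n),\infty)$ with probability at least $0.9$ under the mixture, and so at least $0.49$ under $P^n$. With $P^n$-probability at least $0.39$, it does so and also contains $\psi(P)$. Its length is then at least $\Lambda/(3n)$, so statement 3 fails. ∎

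*Proof of Prop. 4.4.* The variables $S_n=n\{T_n-\psi(P)\}$ are bounded in $L^2(P^n)$. Choose an orthonormal basis of $L_0^2$ consisting of bounded functions. Let $e$ be the vector of its first $k$ elements, $A_k$ the corresponding matrix of $A$, and $\Delta_n=n^{-1/2}\sum_ie(Z_i)$. Pass to a subsequence that attains the lower limit in the statement and along which $(S_n,\Delta_n)$ converges weakly to some $(S,\Delta)$. The vector $\Delta$ is standard normal.

For $t\in\mathbb R^k$, the likelihood ratio
$$L_n=\prod_i\big(1+t^\top e(Z_i)/\sqrt n\big)=\exp\{t^\top\Delta_n-|t|^2/2+o_P(1)\}$$
is bounded in $L^4(P^n)$. Hence $S_nL_n$ is uniformly integrable, and the bias condition gives
$$E\big[Se^{t^\top\Delta-|t|^2/2}\big]=\tfrac12t^\top A_kt\qquad\text{for all }t.$$
By completeness of the Gaussian location family,
$$E[S\mid\Delta]=W_k:=\tfrac12(\Delta^\top A_k\Delta-\operatorname{tr}A_k).$$
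The portmanteau theorem and Jensen's inequality yield $\liminf_nE_0\ell(S_n)\ge E\ell(W_k)$.

With $\ell(x)=x^2$, this bounds $\|A_k\|_{\rm HS}^2/2$ uniformly in $k$, so $A\in\mathcal S$. Realized on one Gaussian sequence, the $W_k$ then converge in $L^2$ to a variable with the law of $W$. Fatou's lemma completes the proof. ∎
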